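\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\bm{x}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks

\title{\LARGE\textbf{Volume Comparison for the Reach Sets of\\ Nonoscillatory Nonlinear Integrator Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reach sets of single-input integrator chains with Lipschitz drift, state dependent gain and bounded control. We call a chain nonoscillatory if no linear equation with coefficients in the convex hull of its Jacobians has conjugate points on the horizon. For such chains, in every dimension $d$, we prove that the reach set of a point is a topological ball and give a formula for its volume. We also construct two linear systems whose reach sets bound this volume from below and from above. When the chain preserves volume and has unit gain, we obtain the sharp lower bound $c_d\mu^d t^{d(d+1)/2}$, where $\mu$ is the control bound, $t$ is the horizon, and the explicit constant $c_d$ does not depend on the nonlinearity. The main tool is a Sturm comparison theorem for families of equations of order $d$. It also shows that for every uniformly Lipschitz, volume preserving chain with unit gain, oscillatory or not, the volume grows at least as fast as $t^d$.
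\end{abstract}

\section{Introduction}
We consider the nonlinear integrator chain
\begin{align}
\dot{\bx}=\bm{A}\bx+\bb\big(f(s,\bx)+g(s,\bx)u\big),\quad |u|\le\mu,
\label{chain}
\end{align}
where $\bx\in\R^d$, $d\ge2$, $s$ is time, $\bm{A}$ is the upper shift matrix, and $\bb:=\be_d$ is the last basis vector. In terms of $y:=x_1$, it reads $y^{(d)}=f+gu$. This is the normal form of a single-input feedback linearizable system, and all volumes are measured in these coordinates.

Throughout, $f$ and $g$ are $C^1$, and for all $\bx$ and all $|u|\le\mu$,
\begin{align}
\begin{split}
&0<g_-(s)\le g(s,\bx)\le g_+(s),\\
&\nabla_{\bx}f(s,\bx)+u\nabla_{\bx}g(s,\bx)\in\cA(s).
\end{split}
\label{standing}
\end{align}
Here $g_\pm$ are continuous, and $\cA(s)\subset\R^d$ is a compact convex set that depends continuously on $s$. The \emph{reach set} $\cR(\cX_0,t)$ consists of the states $\bx(t)$ obtained from $\bx(0)\in\cX_0$ with measurable controls. It is compact when $\cX_0$ is, but it need not be convex.

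For the integrator ($f\equiv0$, $g\equiv1$), Haddad and Halder \cite{HH20,HH23} found
\begin{align}
\vol\,\cR(\{\bx_0\},t)=(2\mu)^dt^{d(d+1)/2}\prod_{k=1}^{d-1}\frac{k!}{(2k+1)!}.
\label{integrator}
\end{align}
There are two reasons to ask what becomes of (\ref{integrator}) for the chain (\ref{chain}).

\emph{First}, the true volume is the yardstick for approximation algorithms, and it is least accessible for nonlinear systems. Formulas are available for linear time invariant (LTI) systems \cite{HKH23}, and more generally for zonoids generated by curves \cite{ALM23}. They rest on superposition, which fails for (\ref{chain}).

\emph{Second}, an aim stated in \cite{HH20} is to understand differentially flat systems through the integrator. However, the feedback that linearizes (\ref{chain}) turns the bound $|u|\le\mu$ into a state dependent one. So (\ref{integrator}) cannot be carried over by a change of coordinates.

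In this paper, we compare volumes instead of sets. Our hypothesis, \emph{nonoscillation}, is that no linear equation of order $d$ with coefficients in $\cA(s)$ has a nontrivial solution with $d$ zeros on the horizon. It holds for every chain on short horizons, and for some chains on all horizons. Under this hypothesis we prove the following.
\begin{itemize}
\item The reach set of a point is a topological ball, parameterized by bang-bang controls with at most $d$ switchings (Theorem \ref{ThmShape}).
\item Its volume lies between the volumes for two linear systems, which are built from $\cA$ and $g_\pm$ alone (Theorem \ref{ThmCompare}).
\item If $g\equiv1$ and $f$ does not depend on $x_d$, the volume is at least $c_d\mu^dt^{d(d+1)/2}$, and $c_d$ is optimal (Theorem \ref{ThmSharp}). The extremal system is a harmonic oscillator chain with equally spaced frequencies.
\end{itemize}
For the last class of chains, Theorem \ref{ThmLong} also treats compact initial sets and long horizons.

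The difficulty is that each bang-bang trajectory has its own linearization. For the undamped second order equation, Sturm's theorem compares all of them with the stiffest one. For $d\ge3$ there is in general no stiffest one, and the comparison systems are found outside the family (Theorems \ref{ThmCertificate} and \ref{ThmSturm}).

The closest earlier work is as follows. Feldbaum \cite{Feldbaum} bounded the number of switchings for LTI systems with real spectrum. For nonlinear systems, switching bounds were obtained by Sussmann \cite{Sussmann}, and the small-time structure of reach sets in low dimensions by Krener and Sch\"attler \cite{KS}. Our certificates are the test functions in the disconjugacy criterion of Hartman \cite{Hartman} and Levin \cite{Levin}, which concerns a single equation. We show that one certificate serves a whole family, and that it orders the determinants which make up the volume. Treating the coefficients of an equation as controls is a known device for Lipschitz boundary value problems \cite{Jackson}. For linear systems with $d=2$, the sharp bound is a case of the inequality of Berger and Kazdan \cite{BK}, whose use of Jensen's inequality we follow; see \cite{Tab} for related planar inequalities. We know of no earlier sharp volume bound for the chains (\ref{chain}) in general dimension.

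Section \ref{SecNonosc} develops the comparison theory for linear equations. Section \ref{SecReach} applies it to the reach sets, and Section \ref{SecConclusions} concludes. The longer proofs are in the Appendix.

\section{Nonoscillation and Comparison}\label{SecNonosc}

\subsection{Preliminaries}
Write $Jy:=(y,y',\dots,y^{(d-1)})^\top$. For a bounded measurable $\ba(s)\in\R^d$, let
\[L_{\ba}y:=y^{(d)}-\langle\ba,Jy\rangle .\]
The operator $L_{\ba}$ is \emph{disconjugate} on an interval if every nontrivial solution of $L_{\ba}y=0$ has at most $d-1$ zeros there. Zeros are always counted with multiplicity. A \emph{selection} is a measurable $\ba$ with $\ba(s)\in\cA(s)$ almost everywhere (a.e.), and $W$ denotes the Wronskian. We use the following classical facts.

(i) On a compact interval, the selections form a weak-$*$ sequentially compact set. Weak-$*$ convergence of selections implies uniform convergence of the fundamental matrices.

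(ii) Let $\ba$ be continuous and $L_{\ba}$ disconjugate on a compact interval. If $\phi\in C^d$ has $d+1$ zeros there, then $L_{\ba}\phi$ has a zero there \cite{Polya}, \cite[Ch.~3]{Coppel}.

(iii) Let $L_{\ba}$ be disconjugate on $[s_-,s_+]$, and $1\le k<d$. For bounded $h$, the equation $(-1)^kL_{\ba}y=h$ has a unique solution with $d-k$ zeros at $s_-$ and $k$ zeros at $s_+$. If $h\ge0$, then $y\ge0$. See \cite[Ch.~3]{Coppel}, and \cite{Levin} for integrable coefficients.

(iv) (Fekete's lemma \cite[Ch.~2]{Karlin}.) Suppose that for each $m\le M$, the minors of a matrix on its first $m$ rows and $m$ consecutive columns are positive. Then, for each $m\le M$, so are the minors on its first $m$ rows and any $m$ columns.

(v) A \emph{pattern} below $\bs=(s_1<\dots<s_m)$ is an array $(s^j_i)_{1\le i\le j\le m}$ with $s_i^m=s_i$ and $s^{j+1}_i<s^j_i<s^{j+1}_{i+1}$. For positive weights $\rho_j$, put
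\begin{align}
\mathcal{I}(\rho_1,\dots,\rho_m;\bs):=\int\prod_{j=1}^m\prod_{i=1}^j\rho_j(s^j_i),
\label{pattern}
\end{align}
where the integral is over the rows $j<m$. Let the smooth functions $\phi_k$ have positive Wronskians $W_k:=W(\phi_1,\dots,\phi_k)$, and set $W_0=W_{-1}=1$. Then $\det(\phi_k(s_i))$ equals (\ref{pattern}) with $\rho_{m+1-k}=W_kW_{k-2}/W_{k-1}^2$. In particular, it is positive, and $\prod_j\rho_j^j=W_m$. This follows by induction, on dividing by $\phi_1$ and subtracting adjacent columns.

\subsection{Nonoscillatory Chains}
We call (\ref{chain}) \emph{nonoscillatory} on a compact interval if $L_{\ba}$ is disconjugate there for every selection $\ba$. Suppose $|a_j|\le\Lambda_j$ on $\cA$. By de la Vall\'ee Poussin's criterion \cite{Levin,Coppel}, the chain is nonoscillatory on all intervals of length $\tau$ if
\begin{align}
\sum_{j=1}^d\Lambda_j\frac{\tau^{d-j+1}}{(d-j+1)!}<1.
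\label{short}
\end{align}
For unit gain, the hypothesis amounts to the absence of conjugate points along trajectories (proof in Appendix \ref{AppIntrinsic}).

\begin{proposition}\label{PropIntrinsic}
(\textbf{Conjugate points}) Let $g\equiv1$, let $\nabla_{\bx}f$ be bounded and uniformly continuous, and let $\cA(s)$ be the closed convex hull of $\nabla_{\bx}f(s,\R^d)$. Suppose the variational equation is disconjugate on $(0,t)$ along every trajectory, for all initial states and all continuous inputs of any size. Then (\ref{chain}) is nonoscillatory on every compact subinterval of $(0,t)$.
\end{proposition}

\subsection{A Sturm Theorem of Order $d$}
A \emph{certificate} on $[0,t]$ is a list of smooth functions $v_1,\dots,v_{d-1}$ such that, at every $s\in[0,t]$,
\begin{align}
&W(v_j,v_{j-1},\dots,v_i)>0, &&1\le i\le j<d,\label{C1}\\
&p_k(\ba):=(-1)^kL_{\ba}v_k\ge0, &&\ba\in\cA(s),\ 1\le k<d.\label{C2}
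\end{align}
By the criterion of Hartman and Levin, a certificate implies nonoscillation. The converse also holds (proof in Appendix \ref{AppCertificate}).

\begin{theorem}\label{ThmCertificate}
(\textbf{A common certificate}) If (\ref{chain}) is nonoscillatory on $[0,t]$, then it has a certificate on $[0,t]$ consisting of polynomials.
\end{theorem}

By (\ref{C1}), for each $s$ the map
\begin{align}
\ba\mapsto\big(p_1(\ba),\dots,p_{d-1}(\ba),a_d\big)
\label{coords}
\end{align}
is an affine bijection of $\R^d$. The volume will be monotone in these coordinates. Let $\bm{\Phi}_{\ba}$ be the state transition matrix of $\bm{A}+\bb\ba^\top$, and put
\begin{align*}
\bxi_{\ba}(s)&:=\bm{\Phi}_{\ba}(t,s)\bb,\\
D_{\ba}(\bs)&:=\det\big(\bxi_{\ba}(s_1)\,|\cdots|\,\bxi_{\ba}(s_d)\big),
\end{align*}
where $\bs$ lies in the open simplex $\Sigma:=\{0<s_1<\dots<s_d<t\}$. For $\ba=\bm{0}$, $D_{\ba}$ is the Vandermonde determinant that underlies (\ref{integrator}). We have the following result (proof in Appendix \ref{AppSturm}).

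\begin{theorem}\label{ThmSturm}
(\textbf{Comparison of determinants}) Let the smooth functions $v_1,\dots,v_{d-1}$ satisfy (\ref{C1}), and let $\ba,\tilde{\ba}$ be bounded and measurable on $[0,t]$.

(a) If $0\le p_k(\ba)\le p_k(\tilde{\ba})$ for all $k$ and $a_d\le\tilde a_d$ a.e., then $0<D_{\ba}\le D_{\tilde{\ba}}$ on $\Sigma$.

(b) If $p_k(\ba)=0$ for all $k$, then $D_{\ba}(\bs)=\mathcal{I}(\rho_1,\dots,\rho_d;\bs)$ for positive continuous weights on $[0,t]$ that satisfy $\prod_j\rho_j(s)^j=\exp\int_s^ta_d$.
\end{theorem}

\section{The Reach Set of the Nonlinear Chain}\label{SecReach}

\subsection{Shape}
For $\bs\in\overline\Sigma$, let $u_{\bs}$ equal $(-1)^i\mu$ on $(s_i,s_{i+1})$, where $s_0:=0$ and $s_{d+1}:=t$. Let $\bx_{\bs}$ be the resulting trajectory from $\bx_0$, and let $\ba_{\bs}$ be the selection $\nabla_{\bx}f+u_{\bs}\nabla_{\bx}g$ along it.

\begin{theorem}\label{ThmShape}
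(\textbf{Shape and volume formula}) Let (\ref{chain}) be nonoscillatory on $[0,t]$. Then $\cR(\{\bx_0\},t)=\{\bx_{\bs}(t)\mid\bs\in\overline\Sigma\}$, and this set is homeomorphic to a closed ball. Its boundary points are the endpoints of the bang-bang controls with at most $d-1$ switchings, and each is reached by only one control. Its volume is
\begin{align}
(2\mu)^d\int_\Sigma D_{\ba_{\bs}}(\bs)\prod_{i=1}^dg\big(s_i,\bx_{\bs}(s_i)\big)\,\dd\bs .
\label{volformula}
\end{align}
\end{theorem}

The proof is in Appendix \ref{AppShape}. It uses only the existence of a certificate.

\subsection{Volume}
Fix a certificate. Let $\ba^-(s)$ be the vector each of whose coordinates (\ref{coords}) is the minimum of that coordinate over $\cA(s)$. Define $\ba^+(s)$ likewise with maxima. Let $\cR^\pm(t)$ be the reach sets from the origin of the linear systems
\begin{align}
y^{(d)}=\langle\ba^\pm(s),Jy\rangle+g_\pm(s)u,\quad|u|\le\mu.
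\label{linear}
\end{align}

\begin{theorem}\label{ThmCompare}
(\textbf{Volume comparison}) Let (\ref{chain}) be nonoscillatory on $[0,t]$. For every certificate and every $\bx_0$,
\begin{align}
\vol\,\cR^-(t)\le\vol\,\cR(\{\bx_0\},t)\le\vol\,\cR^+(t).
\label{sandwich}
\end{align}
\end{theorem}
\begin{proof}
The certificate is also one for each system (\ref{linear}), so (\ref{volformula}) gives all three volumes. Theorem \ref{ThmSturm}(a) gives $D_{\ba^-}\le D_{\ba}\le D_{\ba^+}$ on $\Sigma$ for every selection $\ba$. At each point $\bs$, apply this with $\ba=\ba_{\bs}$, and use $g_-\le g\le g_+$.
\end{proof}

If $\cA(s)$ is a point and $g_-=g_+$, the two bounds coincide. For a nonlinear example, consider the pendulum $\ddot y=-\nu^2\sin y+u$ with $\cA=[-\nu^2,\nu^2]\times\{0\}$. It is nonoscillatory for $\nu t<\pi$. For such $t$ and any initial state, the area of its reach set lies between
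\[4\mu^2\,\frac{\nu t-\sin\nu t}{\nu^3}\quad\text{and}\quad4\mu^2\,\frac{\sinh\nu t-\nu t}{\nu^3}.\]

As another example, consider $y'''=3y'+\varphi(y)+u$ with $|\varphi'|\le\kappa\le2$. Take $v_1=e^s$ and $v_2=e^{-s}$. For $\ba=(q,3,0)^\top$ we get $p_1=(2+q)e^s$ and $p_2=(2-q)e^{-s}$, so this is a certificate on every horizon. The systems (\ref{linear}) are $y'''=(3\pm\kappa)y'+u$. Thus the nonlinearity in $y$ is traded for a change in the coefficient of $y'$. For all $t$, the volume lies between the values of
\[8\mu^3\nu^{-6}\big(\nu t\sinh\nu t-4\cosh\nu t+4+\nu^2t^2\big)\]
at $\nu=\sqrt{3-\kappa}$ and at $\nu=\sqrt{3+\kappa}$.

The next bound does not require a certificate to be known. The divergence of the vector field in (\ref{chain}) is at least $\delta(s):=\min_{\ba\in\cA(s)}a_d$. With $\omega_d$ the volume of the Euclidean unit ball, define
\begin{align*}
\Omega&:=\int_0^t\Big(g_-(s)^d\,e^{\int_s^t\delta}\Big)^{\frac{2}{d(d+1)}}\dd s,\\
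c_d&:=\frac{4^d}{\omega_d\,(2\pi)^{d(d-1)/2}\prod_{k=1}^dk!}.
\end{align*}
We call (\ref{chain}) \emph{conservative} if $g\equiv1$ and $f$ does not depend on $x_d$. Its flow then preserves volume, and we may take $g_-=1$ and $\delta=0$, so that $\Omega=t$.

\begin{theorem}\label{ThmSharp}
(\textbf{Sharp lower bound}) Let (\ref{chain}) be nonoscillatory on every compact subinterval of $(0,t)$. Then, for every $\bx_0$,
\begin{align}
\vol\,\cR(\{\bx_0\},t)\ge c_d\,\mu^d\,\Omega^{d(d+1)/2}.
\label{sharp}
\end{align}
Equality holds for the conservative LTI chain with eigenvalues
\begin{align}
\mathrm{i}\,(2j-d-1)\pi/t,\quad j=1,\dots,d,
\label{resonant}
\end{align}
and this chain satisfies the hypothesis.
\end{theorem}

The proof is in Appendix \ref{AppSharp}. The first constants are $c_2=4/\pi^2$, $c_3=1/(2\pi^4)$ and $c_4=1/(36\pi^8)$. Hence a nonoscillatory conservative feedback, however nonlinear or time varying, leaves at least the fraction $6/\pi^2$ of the double integrator's area $2\mu^2t^3/3$. It leaves at least the fraction $45/(2\pi^4)$ of the triple integrator's volume $\mu^3t^6/45$.

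\begin{remark}
Nonoscillation cannot be dropped from Theorem \ref{ThmSharp}. For $\ddot y=-\nu^2y+u$, the area is at most $2\mu^2t^2/\nu$, which tends to zero as $\nu\to\infty$.
\end{remark}

\subsection{Initial Sets and Long Horizons}
For a linear system, the Brunn--Minkowski inequality bounds the effect of a non-singleton $\cX_0$. The next result is a nonlinear substitute, and it can be iterated beyond the first conjugate point (proof in Appendix \ref{AppLong}).

\begin{theorem}\label{ThmLong}
(\textbf{Volume growth}) Let (\ref{chain}) be conservative, and nonoscillatory on every compact subinterval of $[0,\infty)$ of length less than $\tau$. Put $Z:=c_d\mu^d\tau^{d(d+1)/2}$. For every compact $\cX_0$ of volume $V$,
\begin{align}
\vol\,\cR(\cX_0,\tau)\ge V+(d!\,Z)^{1/d}\,V^{1-1/d}.
\label{growth}
\end{align}
Consequently, for every $\bx_0$,
\begin{align}
\liminf_{t\to\infty}\frac{\vol\,\cR(\{\bx_0\},t)}{(t/\tau)^d}\ge\frac{d!}{d^d}\,Z.
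\label{long}
\end{align}
\end{theorem}

\begin{remark}
By (\ref{short}), such a $\tau$ exists whenever $\nabla_{\bx}f$ is bounded. For the chain (\ref{resonant}) with $\tau$ in place of $t$, the reach set from the origin at time $N\tau$ is $N$ times that at time $\tau$. The left side of (\ref{long}) then equals $Z$. So the exponent $d$ is optimal, and the constant is optimal up to the factor $d^d/d!<e^d$.
\end{remark}

\section{Conclusions}\label{SecConclusions}
We showed that the reach set of a nonoscillatory nonlinear chain has the same bang-bang structure as that of the integrator. A Sturm theorem for families of equations then placed its volume between the volumes for two linear systems, and led to a sharp lower bound in every dimension. We do not know whether the factor $d!/d^d$ in (\ref{long}) can be removed. The proofs depend on the input being scalar, and multi-input flat systems remain open.

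\appendix

\subsection{Proof of Theorem \ref{ThmCertificate}}\label{AppCertificate}
\emph{Step 1: enlarging the interval.} Extend $\cA$ by its endpoint values. The chain is then nonoscillatory on $[s_-,s_+]:=[-\varepsilon,t+\varepsilon]$ for small $\varepsilon>0$. Otherwise, there would be selections $\ba_l$ and solutions $y_l$ with $|Jy_l(0)|=1$ and $d$ zeros in $[-1/l,t+1/l]$. By (i), a subsequence converges in $C^{d-1}$ to a nontrivial solution for some selection. By Rolle's theorem, this solution has $d$ zeros in $[0,t]$, a contradiction.

\emph{Step 2: the inequalities (\ref{C2}).} Fix $k$. For a selection $\ba$, let $y_{\ba}$ be the solution in (iii) with $h=1$. By (i) and unique solvability, $y_{\ba}$ depends continuously on $\ba$. So some $\ba$ maximizes $\int y_{\ba}$, and we put $v_k:=y_{\ba}$.

We claim that $(-1)^kL_{\ba'}v_k\ge1$ a.e.\ for every selection $\ba'$. If not, let $\ba''$ equal $\ba'$ where the inequality fails, and $\ba$ elsewhere. Then $(-1)^kL_{\ba''}(y_{\ba''}-v_k)$ is nonnegative and not a.e.\ zero. By (iii), $y_{\ba''}\ge v_k$, and the two functions differ. This contradicts maximality.

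Equality holds for $\ba'=\ba$. By measurable selection, we get
\begin{align}
(-1)^kv_k^{(d)}=1+\max_{\ba\in\cA(s)}(-1)^k\langle\ba,Jv_k\rangle\quad\text{a.e.}
\label{bellman}
\end{align}
The right side is continuous. Thus $v_k\in C^d$, and $p_k\ge1$ on $\cA(s)$ for every $s$.

\emph{Step 3: the inequalities (\ref{C1}).} Let $L$ be the operator of a continuous selection, such as the point of $\cA(s)$ nearest to the origin. Since $Lv_k$ has no zero, (ii) shows that $v_k$ has only its $d$ prescribed zeros. By (iii), $v_k>0$ on $(s_-,s_+)$, and $v_k\sim\kappa_k(s-s_-)^{d-k}$ at $s_-$ with $\kappa_k>0$. The exponents increase along the list $v_j,\dots,v_i$. So $W(v_j,\dots,v_i)$ is positive just to the right of $s_-$.

We show by induction on $m:=j-i+1$ that this Wronskian has no zero in $(s_-,s_+)$. The case $m=1$ is done. Suppose it vanishes at $r$. Then some nontrivial combination $\phi=\sum_{k=i}^jc_kv_k$ has $m$ zeros at $r$.

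By the induction hypothesis and (iv), the Wronskian of any $m-1$ of these functions, in decreasing order of the index, is positive at $r$. Cramer's rule, applied to $\phi(r)=\dots=\phi^{(m-2)}(r)=0$, shows that the $c_k$ alternate strictly in sign. Hence all terms of $L\phi=\sum c_kLv_k$ have the same strict sign, and $L\phi$ has no zero. But $\phi$ has $d-j$ zeros at $s_-$, $m$ at $r$, and $i$ at $s_+$. These add up to $d+1$, contradicting (ii).

Both (\ref{C1}) and (\ref{C2}) now hold strictly on $[0,t]$. They persist when the $v_k$ are approximated by polynomials in $C^d[0,t]$. \hfill$\square$

\subsection{Proof of Theorem \ref{ThmSturm}}\label{AppSturm}
We will expand $D_{\ba}$ in powers of the $p_k$, and show that all the coefficients are nonnegative. For $\bm{q}\in\R^n$, define the contraction $\iota_{\bm{q}}$ on the exterior algebra of $\R^n$ by
\[\iota_{\bm{q}}(\bx_1\wedge\dots\wedge\bx_m):=\sum_{i=1}^m(-1)^{m-i}\langle\bm{q},\bx_i\rangle\bigwedge_{j\ne i}\bx_j,\]
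and $\iota_{\bm{q}}1:=0$. The operator $\eta\mapsto(\iota_{\bm{q}}\eta)\wedge\bbeta$ is the derivation that extends the linear map $\bx\mapsto\langle\bm{q},\bx\rangle\bbeta$.

\begin{lemma}\label{LemWords}
Let all minors of the $n\times N$ matrix $(\bbeta_1|\cdots|\bbeta_N)$ be positive. For exactly $n$ indices $l$, let $O_l\eta:=\eta\wedge\bbeta_l$. For the other indices, let $O_l\eta:=(\iota_{\bm{q}_l}\eta)\wedge\bbeta_l$, where $\bm{q}_l\ge0$ entrywise. Then $O_N\cdots O_11$ is a nonnegative multiple of $\be_1\wedge\dots\wedge\be_n$.
\end{lemma}
\begin{proof}
If $O_1$ is of the second kind, the result is zero. So assume $O_11=\bbeta_1$, and use induction on $n$. For $n=1$, each later operator multiplies by a nonnegative number.

For $n\ge2$, scale the columns so that their first entries equal one. The differences $\bm{\delta}_l:=\bbeta_l-\bbeta_{l-1}$ lie in $H:=\mathrm{span}(\be_2,\dots,\be_n)$. A minor of $(\bm{\delta}_2|\cdots|\bm{\delta}_N)$ on rows $K\subset\{2,\dots,n\}$ and consecutive columns equals a minor of the original matrix on rows $\{1\}\cup K$. By (iv), all minors on such rows are positive.

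For any $\eta$, we have
\begin{align}
\bbeta_{l-1}\wedge\eta\wedge\bbeta_l=\bbeta_l\wedge\eta\wedge\bm{\delta}_l .
\label{swap}
\end{align}
Hence $O_l\cdots O_11=\bbeta_l\wedge\eta_l$, where $\eta_1=1$ and $\eta_l$ lies in the exterior algebra of $H$. Indeed, for an operator of the first kind, (\ref{swap}) gives $\eta_l=\eta_{l-1}\wedge\bm{\delta}_l$. For one of the second kind, the derivation rule and (\ref{swap}) give
\[\eta_l=\langle\bm{q}_l,\bbeta_{l-1}\rangle\,\eta_{l-1}+(\iota_{\bm{q}_l}\eta_{l-1})\wedge\bm{\delta}_l .\]
So $\eta_N$ is a nonnegative combination of expressions of the original type in $H$, each formed from a subfamily of the $\bm{\delta}_l$. By induction, $\eta_N$ is a nonnegative multiple of $\be_2\wedge\dots\wedge\be_n$. Since $\bbeta_N$ has first entry one, the claim follows.
\end{proof}

\emph{Step 1: a moving frame.} Put $n:=d-1$. For $K\subset\{1,\dots,n\}$, let $w_K$ be the Wronskian of the $v_k$, $k\in K$, in decreasing order of $k$. Set $w_\emptyset:=1$ and $w:=w_{\{1,\dots,n\}}$. By (\ref{C1}) and (iv), every $w_K$ is positive. Introduce coordinates $(\bm{c},\zeta)\in\R^n\times\R$ by
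\[\bx=\sum_{k=1}^n(-1)^{k-1}c_k\,Jv_k+\zeta\,\bb .\]
The determinant of this frame is $w$. Let $(\bbeta(s),\gamma_0(s))$ be the coordinates of $\be_{d-1}$. Cramer's rule gives $\gamma_0=-w'/w$. We have
\begin{align*}
(Jv)'&=(\bm{A}+\bb\ba^\top)Jv+\bb\,L_{\ba}v,\\
(\bm{A}+\bb\ba^\top)\bb&=\be_{d-1}+a_d\bb .
\end{align*}
Therefore $\dot{\bx}=(\bm{A}+\bb\ba^\top)\bx$ becomes
\begin{align}
\dot{\bm{c}}=\bbeta\,\zeta,\qquad\dot\zeta=\gamma\,\zeta+\langle\bm{p},\bm{c}\rangle,
\label{star}
\end{align}
where $\bm{p}:=(p_k(\ba))_{k\le n}$ and $\gamma:=a_d-w'/w$. Notice that $\bbeta$ does not depend on $\ba$.

\emph{Step 2: positivity of $\bbeta$.} Let $\bm{V}$ be the $n\times n$ matrix with entries $(-1)^{k-1}v_k^{(i-1)}$, so that $\bm{V}\bbeta=\be_n$. Differentiating this identity repeatedly, we find
\[\bm{V}\bbeta^{(j)}\in(-1)^j\be_{n-j}+\mathrm{span}(\be_{n-j+1},\dots,\be_n),\quad j<n.\]
Hence, for $K=\{k_1<\dots<k_m\}$, the Wronskian $W(\beta_{k_1},\dots,\beta_{k_m})$ is the minor of $\bm{V}^{-1}$ on the rows $K$ and the last $m$ columns. By Jacobi's identity for complementary minors, it equals $w_{K^c}/w>0$. By (v), all minors of $(\bbeta(r_1)|\cdots|\bbeta(r_N))$ are positive whenever $r_1<\dots<r_N$.

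\emph{Step 3: the expansion.} Fix $\bs\in\Sigma$. In the new coordinates, consider the wedge product of the vectors $\bm{\Phi}_{\ba}(s,s_i)\bb$ with $s_i\le s$, in increasing order of $i$. Write it as $\eta^0+\eta^1\wedge\be_d$, with $\eta^0,\eta^1$ in the exterior algebra of $\R^n$. Initially $(\eta^0,\eta^1)=(1,0)$. At each $s_i$, the pair jumps to $(0,\eta^0)$. In between, (\ref{star}) gives
\[\dot\eta^0=\eta^1\wedge\bbeta,\qquad\dot\eta^1=\gamma\,\eta^1+\iota_{\bm{p}}\eta^0 .\]
At the end, $w(t)\,\eta^1(t)=D_{\ba}(\bs)\,\be_1\wedge\dots\wedge\be_n$.

Solve these equations by successive substitution, with $\gamma$ in an integrating factor. Each term records a sequence of transfers between the two components. A transfer from $\eta^0$ to $\eta^1$ is either the jump at some $s_i$, or a contraction with $\bm{p}(r')$ at an integration time $r'$. A transfer back is a wedge with $\bbeta(r)$ at an integration time $r$. The two directions alternate. The last transfer is the jump at $s_d$, since afterwards $\eta^1$ has top degree.

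Thus $\eta^1(t)$ is an absolutely convergent sum of integrals, over domains that do not depend on $\ba$, of expressions
\begin{align}
e^{\int_E\gamma}\;O_N\cdots O_11 .
\label{term}
\end{align}
Here $E$ is the set of times spent in the component $\eta^1$. The $O_l$ are as in Lemma \ref{LemWords}, with $\bbeta_l=\bbeta(r_l)$ for some $r_1<\dots<r_N$. The $n$ operators of the first kind follow the jumps at $s_1,\dots,s_n$, and the $\bm{q}_l$ are values of $\bm{p}$.

By Step 2 and Lemma \ref{LemWords}, the coefficient of (\ref{term}) is nonnegative when $\bm{p}\ge0$. It is multilinear in the $\bm{q}_l$, so it is nondecreasing in $\bm{p}\ge0$. It is also nondecreasing in $\gamma$. This proves $D_{\ba}\le D_{\tilde{\ba}}$.

\emph{Step 4: the leading term.} Put $\rho(s):=\exp\int_s^t\gamma$. The term without contractions contributes
\[w(t)\prod_{i=1}^d\rho(s_i)\int\det\big(\bbeta(r_1)|\cdots|\bbeta(r_n)\big)\prod_{i=1}^n\frac{\dd r_i}{\rho(r_i)}\]
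to $D_{\ba}(\bs)$, where $r_i$ ranges over $(s_i,s_{i+1})$. This is positive, which completes (a). If $\bm{p}=0$, it is the only term. By (v), applied to $\bbeta$, it has the form (\ref{pattern}), with
\[\prod_{j=1}^d\rho_j(s)^j=\frac{w(t)\,\rho(s)^{d}}{\rho(s)^{n}\,w(s)}=\exp\int_s^ta_d .\]
This proves (b). \hfill$\square$

\subsection{Proof of Theorem \ref{ThmShape}}\label{AppShape}
Let $\mathcal{E}(u)$ be the endpoint of the admissible control $u$. The map $\mathcal{E}$ is Lipschitz in the $L^1$ norm.

\emph{Step 1: separation.} Let $u_1\ne u_2$, and suppose $[0,t]$ splits into at most $d$ intervals on each of which $u_2-u_1$ does not change sign. We claim that $\mathcal{E}(u_1)\ne\mathcal{E}(u_2)$.

Average $\nabla_{\bx}f+u_1\nabla_{\bx}g$ over the segment joining the two states $\bx_1(s)$ and $\bx_2(s)$. By (\ref{standing}), this gives a selection $\ba$, and
\[\mathcal{E}(u_2)-\mathcal{E}(u_1)=\int_0^t\bxi_{\ba}\,h\,\dd s,\quad h:=g(s,\bx_2)(u_2-u_1).\]
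After merging and subdividing, we have exactly $d$ consecutive intervals $I_i$, on each of which $h$ has one sign and is not a.e.\ zero. The determinant of the vectors $\int_{I_i}\bxi_{\ba}h$ is the integral of $D_{\ba}(\bs)\prod_ih(s_i)$ over $I_1\times\dots\times I_d$. By Theorems \ref{ThmCertificate} and \ref{ThmSturm}, it is nonzero. So these vectors are independent, and their sum is nonzero.

\emph{Step 2: injectivity.} The controls $u_{\bs}$ with $\bs\in\partial\Sigma$ are exactly the bang-bang controls with at most $d-1$ switchings. By Step 1, none of them shares its endpoint with another admissible control.

Next, let $\bs\ne\bs'$ lie in $\Sigma$, with $s_1\le s_1'$. The difference $u_{\bs}-u_{\bs'}$ vanishes before $s_1$, and has one sign on each of the $d$ intervals $(s_i,s_{i+1})$, $i\ge1$. So the endpoints differ. Hence $\mathcal{E}$ is injective on the compact set $\mathcal{B}:=\{u_{\bs}\mid\bs\in\overline\Sigma\}\subset L^1$.

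\emph{Step 3: surjectivity.} The map $\Psi(\bs):=\mathcal{E}(u_{\bs})$ is $C^1$ on $\Sigma$, with
\begin{align}
\frac{\partial\Psi}{\partial s_i}=2\mu(-1)^{i-1}g\big(s_i,\bx_{\bs}(s_i)\big)\,\bxi_{\ba_{\bs}}(s_i).
\label{jacobian}
\end{align}
Its Jacobian is nonzero. So $G:=\Psi(\Sigma)$ is open, and $\partial G\subset\Psi(\partial\Sigma)$. For any admissible $u$, the path $\mathcal{E}(\lambda u)$, $0\le\lambda<1$, avoids $\Psi(\partial\Sigma)$ by Step 2. Taking $u=u_{\bs}$ with $\bs\in\Sigma$ shows that $\mathcal{E}(0)\in G$. Every such path therefore lies in $G$, and $\mathcal{E}(u)\in\overline G=\mathcal{E}(\mathcal{B})$.

\emph{Step 4: conclusion.} The reach set is thus homeomorphic to $\mathcal{B}$. So is the reach set of the integrator, which is a convex body. For the integrator, a bang-bang control with at most $d-1$ switchings has the sign of a polynomial of degree less than $d$. It maximizes a nonzero linear functional, and so it ends on the boundary. By invariance of domain, the boundary of our reach set is $\Psi(\partial\Sigma)$ as well.

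This set has measure zero, because $\Psi$ is Lipschitz. Now (\ref{volformula}) follows from (\ref{jacobian}) by a change of variables. \hfill$\square$

\subsection{Proof of Theorem \ref{ThmSharp}}\label{AppSharp}
The nonlinear problem will be reduced to the following estimate.

\begin{lemma}\label{LemJensen}
Let $\rho_1,\dots,\rho_d$ be positive and continuous on $[0,t]$, and put $\Omega_\rho:=\int_0^t(\prod_j\rho_j^j)^{2/(d(d+1))}\dd s$. Then
\[2^d\int_\Sigma\mathcal{I}(\rho_1,\dots,\rho_d;\bs)\,\dd\bs\ge c_d\,\Omega_\rho^{d(d+1)/2}.\]
\end{lemma}
\begin{proof}
A change of time multiplies every weight by its derivative, and changes neither side. So we may assume that $t=\pi$ and $\prod_j\rho_j^j\equiv(\Omega_\rho/\pi)^{d(d+1)/2}$.

Consider the weights $\rho_d^\circ:=\sin^{d-1}s$ and $\rho^\circ_j:=\sin^{-2}s$ for $j<d$. They satisfy $\prod_j(\rho_j^\circ)^j\equiv1$. In the variable $x=-\cot s$, the rows $j<d$ carry Lebesgue measure. Hence (v), applied to monomials, gives
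\begin{align}
\mathcal{I}(\rho_1^\circ,\dots,\rho_d^\circ;\bs)=\frac{\prod_{i<j}\sin(s_j-s_i)}{\prod_{k<d}k!}.
\label{sines}
\end{align}
By Dyson's integral \cite[Ch.~4]{Forrester}, the mean of $\prod_{i<j}|2\sin(s_j-s_i)|$ over $[0,\pi]^d$ is $\Gamma(1+d/2)/\Gamma(3/2)^d=2^d/\omega_d$. So the integral $Z^\circ$ of (\ref{sines}) over $\Sigma$ satisfies
\begin{align}
2^dZ^\circ=c_d\,\pi^{d(d+1)/2}.
\label{dyson}
\end{align}

Give the patterns, top row included, the probability density $\prod_{i,j}\rho_j^\circ(s_i^j)/Z^\circ$. We claim that the expected counting measure of row $j$ is $(j/\pi)\,\dd s$.

Given the top row, the other rows are uniform in the variable $x$. The eigenvalues of the leading principal submatrices of a Haar-conjugated real diagonal matrix form a uniform pattern below its spectrum \cite{Baryshnikov}. So row $j$, in the variable $x$, has the law of the spectrum of $\bm{H}_j(0)$. Here $\bm{H}_j(\theta)$ is the leading $j\times j$ block of
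\[\bm{U}\,\mathrm{diag}\big(-\cot(s_i+\theta)\big)\,\bm{U}^*,\]
and $\bm{U}$ is an independent Haar unitary. By (\ref{sines}), the law of the unordered top row is invariant under shifts modulo $\pi$. Thus we may average over $\theta\in[0,\pi]$.

We now use the classical spectral averaging argument. For $\mathrm{Im}\,\theta>0$, the matrix $\bm{H}_j(\theta)$ has positive imaginary part, and it tends to $\mathrm{i}\bm{I}$ as $\mathrm{Im}\,\theta\to\infty$. For $\mathrm{Im}\,z<0$, the function $\mathrm{tr}(\bm{H}_j(\theta)-z)^{-1}$ is therefore bounded, holomorphic and $\pi$-periodic in the upper half-plane. Its mean over a real period equals its limit $j/(\mathrm{i}-z)$. This is the Stieltjes transform of $j$ times the standard Cauchy law, which is the image of $(j/\pi)\,\dd s$. The claim follows.

Let $Z_\rho$ be the integral in the lemma. Since $\log\sin$ is integrable, Jensen's inequality and the claim give
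\[\log\frac{Z_\rho}{Z^\circ}\ge\sum_{j=1}^d\frac j\pi\int_0^\pi\log\frac{\rho_j}{\rho_j^\circ}\,\dd s=\frac{d(d+1)}2\log\frac{\Omega_\rho}{\pi}.\]
Together with (\ref{dyson}), this proves the lemma.
\end{proof}

Suppose first that (\ref{chain}) is nonoscillatory on $[0,t]$, and take a certificate. Let $\ba^*$ have the coordinates $(0,\dots,0,\delta)$ in (\ref{coords}). By Theorem \ref{ThmSturm}(a),
\begin{align}
D_{\ba}\ge D_{\ba^*}\quad\text{on }\Sigma,\text{ for every selection }\ba.
\label{envelope}
\end{align}
So the integrand in (\ref{volformula}) is at least $D_{\ba^*}(\bs)\prod_ig_-(s_i)$. By Theorem \ref{ThmSturm}(b), this has the form (\ref{pattern}), with $g_-$ absorbed in the top weight. The weights satisfy $\prod_j\rho_j^j=g_-^d\exp\int_s^t\delta$, and Lemma \ref{LemJensen} gives (\ref{sharp}).

In general, use zero control up to time $\varepsilon$, and apply this bound on $[\varepsilon,t-\varepsilon]$. The set $\cR(\{\bx_0\},t-\varepsilon)$ lies within distance $O(\varepsilon)$ of the compact set $\cR(\{\bx_0\},t)$. Letting $\varepsilon\downarrow0$ proves (\ref{sharp}).

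For the equality, scale time so that $t=\pi$. The free solutions of the chain (\ref{resonant}) are the homogeneous polynomials of degree $d-1$ in $\sin s$ and $\cos s$. A nonzero one has at most $d-1$ zeros in $(0,\pi)$, so the hypothesis holds. The entries of $\bxi_{\ba}$ span the same space, and their Wronskian has modulus one. Hence $|D_{\ba}|$ is a constant multiple of (\ref{sines}), and letting the $s_i$ coalesce shows that the constant is one. The reach set is a zonoid of volume $(2\mu)^d\int_\Sigma|D_{\ba}|$, which by (\ref{dyson}) equals $c_d\mu^d\pi^{d(d+1)/2}$. \hfill$\square$

\subsection{Proof of Theorem \ref{ThmLong}}\label{AppLong}
We may assume $V>0$. Zero control preserves volume, so by shortening the horizon and passing to the limit, we may also assume nonoscillation on $[0,\tau]$. Let $S_s$ be the image of $\cX_0$ under the flow with $u=0$. Let $P(s)$ be the $(d-1)$-dimensional volume of the projection of $S_s$ along $\bb$. The function $P$ is bounded and upper semicontinuous.

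\emph{Step 1: the flux.} We show that
\begin{align}
\vol\,\cR(\cX_0,\tau)\ge V+2\mu\int_0^\tau P(s)\,\dd s.
\label{flux}
\end{align}
Fix $\vartheta\in(0,1)$. Replace the control by jumps along $\bb$, of size at most $\mu\tau/N$, at the times $(l+\vartheta)\tau/N$, $0\le l<N$. Just before a jump at time $s$, the attainable set is compact and contains $S_s$. The jump increases the length of each of its nonempty fibers along $\bb$ by at least $2\mu\tau/N$. So it adds at least $(2\mu\tau/N)P(s)$ to the volume.

Spreading each jump evenly over its time cell gives an admissible control. By Gronwall's inequality, the final set lies within $O(1/N)$ of the compact set $\cR(\cX_0,\tau)$, uniformly in $\vartheta$. Averaging over $\vartheta$ and letting $N\to\infty$ gives (\ref{flux}).

\emph{Step 2: a nonlinear Loomis--Whitney inequality.} Take $\ba^*$ as in (\ref{envelope}), with horizon $\tau$. We show that
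\begin{align}
\prod_{i=1}^dP(s_i)\ge D_{\ba^*}(\bs)\,V^{d-1},\quad\bs\in\Sigma.
\label{LW}
\end{align}
The linear case is due to Loomis and Whitney \cite{LW}. We count paths, in the manner of \cite{KT}.

Draw $\bm{X}$ uniformly from $\cX_0$, and follow the flow with $u=0$. At time $s_i$, add $\theta_i\bb$ to the state, with $\theta_i$ uniform among the values that keep the state in $S_{s_i}$. Let $\ell_i$ be the measure of this set of values. The state remains uniformly distributed in $S_s$, so $\mathbb{E}[1/\ell_i]\le P(s_i)/V$. By Jensen's inequality, used twice,
\[\mathbb{E}\prod_i\ell_i\ge\exp\sum_i\mathbb{E}\log\ell_i\ge\prod_i\frac{V}{P(s_i)}.\]

Let $\Theta_{\bm{X}}$ be the set of all $\bm{\theta}$ that keep the path from $\bm{X}$ in the sets $S_s$. Given $\bm{X}$, the vector $\bm{\theta}$ has density $1/\prod_i\ell_i$ on a subset of $\Theta_{\bm{X}}$. Hence $\mathbb{E}\prod_i\ell_i\le\mathbb{E}\,\vol\,\Theta_{\bm{X}}$.

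For fixed $\bm{X}$, the endpoints for $\bm{\theta}$ and $\bm{\theta}'$ differ by $\sum_i(\theta_i-\theta_i')\bxi_{\ba}(s_i)$ for some selection $\ba$, as in Appendix \ref{AppShape}. So the map from $\bm{\theta}$ to the endpoint is injective. Its Jacobian at each point is $D_{\ba}(\bs)$ for some selection, hence at least $D_{\ba^*}(\bs)$. It sends $\Theta_{\bm{X}}$ into $S_\tau$. Therefore $\vol\,\Theta_{\bm{X}}\le V/D_{\ba^*}(\bs)$, and (\ref{LW}) follows.

\emph{Step 3: conclusion.} Integrate (\ref{LW}) over $\Sigma$. Theorem \ref{ThmSturm}(b) and Lemma \ref{LemJensen} give $(2\mu\int_0^\tau P)^d\ge d!\,Z\,V^{d-1}$. With (\ref{flux}), this proves (\ref{growth}).

Put $V_N:=\vol\,\cR(\{\bx_0\},N\tau)$. Theorem \ref{ThmSharp} gives $V_1\ge Z$. Applying (\ref{growth}) on successive intervals, we get $V_N\to\infty$ and
\[\liminf_{N\to\infty}\big(V_{N+1}^{1/d}-V_N^{1/d}\big)\ge(d!\,Z)^{1/d}/d .\]
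Since the volume is nondecreasing in $t$, (\ref{long}) follows. \hfill$\square$

\subsection{Proof of Proposition \ref{PropIntrinsic}}\label{AppIntrinsic}
\emph{Step 1: density.} Every selection $\ba$ is a weak-$*$ limit of coefficients of variational equations. Indeed, averaging over short cells and switching rapidly within them shows that $\ba$ is a weak-$*$ limit of functions $\nabla_{\bx}f(s,\bm{X}(s))$ with $\bm{X}$ piecewise constant.

Given such an $\bm{X}$, refine its partition. On each cell, take the polynomial of degree less than $d$ whose jet at the left end is $\bm{X}$. Join these polynomials smoothly on a set of small measure. The resulting $y$ is a trajectory, with input $y^{(d)}-f(s,Jy)$, and $Jy$ is close to $\bm{X}$ off that set. Since $\nabla_{\bx}f$ is bounded and continuous, the coefficients are close in $L^1$.

\emph{Step 2: an inequality that passes to the limit.} Let $U_k^\sigma$ be the Wronskian of the solutions with jets $\be_d,\dots,\be_{d-k+1}$ at $\sigma$. Consider an equation with continuous coefficients that is disconjugate on $[\sigma,\tau]$. For $1\le k\le d$, let $z_k$ be a solution with $d-k$ zeros at $\sigma$ and $k-1$ zeros at $\tau$, positive in between.

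The Wronskians $W_{ij}:=W(z_j,\dots,z_i)$ have no zero in $(\sigma,\tau)$, since a zero would give a solution with $d$ zeros. They are positive near $\sigma$, hence throughout. Jacobi's identity, with the empty Wronskian equal to one, gives
\[\Big(\frac{W_{i,j-1}}{W_{i+1,j}}\Big)'=\frac{W_{ij}\,W_{i+1,j-1}}{W_{i+1,j}^2}>0 .\]
So $W_{1k}/W_{d-k+1,d}$ is increasing for $k<d$, being a product of such ratios. It is a constant multiple of $|U_k^\sigma/U_k^\tau|$. Hence, for $\sigma<r<s<\tau$,
\begin{align}
|U_k^\sigma(r)\,U_k^\tau(s)|\le|U_k^\sigma(s)\,U_k^\tau(r)|.
\label{harnack}
\end{align}
By Step 1 and (i), (\ref{harnack}) holds for every selection whenever $0<\sigma<r<s<\tau<t$.

\emph{Step 3: conclusion.} Fix a selection and $\sigma\in(0,t)$. By (\ref{short}), $U_k^\sigma$ is nonzero just to the right of $\sigma$. Suppose it has a first zero $s\in(\sigma,t)$; then $k<d$. By (\ref{short}) again, $U_k^\tau(s)\ne0$ for $\tau$ slightly larger than $s$. This contradicts (\ref{harnack}).

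The equation therefore has a fundamental system whose leading Wronskians do not vanish on $(\sigma,t)$. By repeated use of Rolle's theorem \cite{Polya}, it is disconjugate there. Since $\sigma$ was arbitrary, the proof is complete. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{HH20} S.~Haddad and A.~Halder, ``The convex geometry of integrator reach sets,'' in \emph{Proc. American Control Conference}, 2020, arXiv:1909.12498.
\bibitem{HH23} S.~Haddad and A.~Halder, ``The curious case of integrator reach sets, Part I: Basic theory,'' \emph{IEEE Trans. Automat. Control}, vol.~68, 2023, arXiv:2102.11423.
\bibitem{HKH23} S.~Haddad, P.~Khodary, and A.~Halder, ``Exact computation of LTI reach set from integrator reach set with bounded input,'' arXiv:2309.08222, 2023.
\bibitem{ALM23} C.~Am\'endola, D.~Lee, and C.~Meroni, ``Convex hulls of curves: Volumes and signatures,'' arXiv:2301.09405, 2023.
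\bibitem{Feldbaum} A.~A. Feldbaum, ``Optimal processes in automatic control systems,'' \emph{Avtomat. i Telemekh.}, vol.~14, 1953.
\bibitem{Sussmann} H.~J. Sussmann, ``A bang-bang theorem with bounds on the number of switchings,'' \emph{SIAM J. Control Optim.}, vol.~17, 1979.
\bibitem{KS} A.~J. Krener and H.~Sch\"attler, ``The structure of small-time reachable sets in low dimensions,'' \emph{SIAM J. Control Optim.}, vol.~27, 1989.
\bibitem{Hartman} P.~Hartman, ``Principal solutions of disconjugate $n$-th order linear differential equations,'' \emph{Amer. J. Math.}, vol.~91, 1969.
\bibitem{Levin} A.~Yu. Levin, ``Non-oscillation of solutions of the equation $x^{(n)}+p_1(t)x^{(n-1)}+\dots+p_n(t)x=0$,'' \emph{Russian Math. Surveys}, vol.~24, no.~2, 1969.
\bibitem{Jackson} L.~K. Jackson, ``Existence and uniqueness of solutions of boundary value problems for Lipschitz equations,'' \emph{J. Differential Equations}, vol.~32, 1979.
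\bibitem{BK} M.~Berger and J.~L. Kazdan, ``A Sturm--Liouville inequality with applications to an isoperimetric inequality for volume in terms of injectivity radius, and to Wiedersehen manifolds,'' in \emph{General Inequalities 2}. Birkh\"auser, 1980.
\bibitem{Tab} S.~Tabachnikov, ``Variations on R.~Schwartz's inequality for the Schwarzian derivative,'' arXiv:1006.1339, 2010.
\bibitem{Polya} G.~P\'olya, ``On the mean-value theorem corresponding to a given linear homogeneous differential equation,'' \emph{Trans. Amer. Math. Soc.}, vol.~24, 1922.
\bibitem{Coppel} W.~A. Coppel, \emph{Disconjugacy}, Lecture Notes in Mathematics 220. Springer, 1971.
\bibitem{Karlin} S.~Karlin, \emph{Total Positivity}, vol.~I. Stanford University Press, 1968.
\bibitem{Forrester} P.~J. Forrester, \emph{Log-Gases and Random Matrices}. Princeton University Press, 2010.
\bibitem{Baryshnikov} Yu.~Baryshnikov, ``GUEs and queues,'' \emph{Probab. Theory Related Fields}, vol.~119, 2001.
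\bibitem{LW} L.~H. Loomis and H.~Whitney, ``An inequality related to the isoperimetric inequality,'' \emph{Bull. Amer. Math. Soc.}, vol.~55, 1949.
\bibitem{KT} N.~H. Katz and T.~Tao, ``Bounds on arithmetic projections, and applications to the Kakeya conjecture,'' \emph{Math. Res. Lett.}, vol.~6, 1999.
\end{thebibliography}

\end{document}
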